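\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Cdim}{{\rm Cdim}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\one}{{\bf 1}}
\newcommand{\pf}[1]{\noindent{\em #1}\ }
\newcommand{\eop}{\hspace*{\fill}$\Box$\medskip}

\title{Conditional Descriptive Dimensionality and Its\\ Characterization of Minimax Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the sample complexity of density estimation in Hellinger distance, for an arbitrary class of densities, by a description length. A model is described by quoting a few observations and then encoding it with the posterior distribution given those observations alone. We call the resulting quantity the {\em conditional descriptive dimension} (Cdim). We prove that squared Hellinger risk of order $d/n$ is attainable if and only if Cdim is $O(d)$, with universal constants, and that the same equivalence holds for all regular nonparametric rates. No boundedness, smoothness or compactness is assumed, and no logarithmic factor is lost. Two consequences hold for every class. The optimal rate remains attainable under Huber contamination, up to an additive term proportional to the contamination level. Also, the rate depends only on the Hellinger metric up to bi-Lipschitz equivalence and on the densities up to bounded factors.
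\end{abstract}

\section{Introduction}

\subsection{Motivation}

In binary classification, the VC dimension determines the sample complexity of every class up to universal constants. Our subject is the corresponding question for probabilistic models.

Yamanishi~\cite{yamanishi} proposed to answer it through the minimum description length (MDL) principle. His descriptive dimension is a box counting dimension derived from the parametric complexity $C_n$ of the normalized maximum likelihood (NML) code~\cite{shtarkov,rissanen}. Under his regularity conditions it equals $\lim 2\log C_n/\log n$, and it controls upper bounds on the errors of MDL-based learning and change detection.

A characterization also needs a lower bound that holds for all algorithms, and $C_n$ cannot provide one. It is infinite for the Gaussian location family, which is learnable at rate $1/n$. Metric entropy has a similar defect. The point masses on the integers have infinite entropy, and one observation identifies them. In both cases the model is expensive to describe in advance and cheap to describe once a few observations may be quoted.

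We therefore look for a description length that allows quotations, and that values each quoted observation accurately enough to match the minimax sample complexity from both sides.

\subsection{Related Work}

Le Cam~\cite{lecam} and Birg\'e~\cite{birge83} bounded the Hellinger risk by local metric entropy. Barron and Cover~\cite{barron} obtained related bounds for two-stage MDL codes. Matching lower bounds are known when Kullback--Leibler divergence is comparable to squared Hellinger distance~\cite{birge83,yang}, and for bounded convex classes~\cite{shrotriya}. In general, metric entropy does not determine the risk~\cite{birge86}. The $\rho$-estimators of Baraud, Birg\'e and Sart~\cite{baraud} and the minimum distance estimators of Compton and Li~\cite{compton} handle many classes of infinite entropy under sufficient conditions of VC type.

The idea of describing a density by selected observations and extra bits is due to Ashtiani et al.~\cite{ashtiani}, who proved that such compression implies learning. Their bound carries logarithmic factors. Example~\ref{ex} shows that the size of such a scheme does not determine the sample complexity up to constants.

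Diakonikolas~\cite[Open Problem 1.5.1]{diakonikolas} asked for a complexity measure that characterizes the sample complexity of a distribution class. His loss was total variation, and ours is Hellinger distance. Lechner and Ben-David~\cite{lechner} showed that no single number can be finite exactly for the learnable classes and also bound their sample complexities. They also excluded criteria in which non-learnability is a countable conjunction of finitely witnessed conditions. Our dimension is a function of the resolution, so neither obstruction applies.

Chen, Gao and Ren~\cite{chen} derived rates under Huber contamination from entropy conditions. Ben-David et al.~\cite{bendavid} showed that learnability in total variation survives additive contamination, at a polynomial cost in sample size, but not subtractive contamination.

Our proofs use the Hoeffding decomposition~\cite{hoeffding}, Schoenberg's embedding~\cite{schoenberg}, the Soft-Bayes predictor~\cite{orseau}, and the statistic of Suresh's robust test~\cite{suresh}. The selection of a canonical small set in Lemma~\ref{nokill} is in the spirit of Park and Pham's proof of the Kahn--Kalai conjecture~\cite{park}.

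\subsection{Significance of This Paper}

(1) {\em The minimax rate of every class is characterized by a description length.}
Let $n(\epsilon)$ be the sample size needed for Hellinger accuracy $\epsilon$. We define a dimension $\Cdim_\epsilon$ without reference to any estimator, and prove that
\[
c\,\sup_\epsilon \epsilon^2 n(\epsilon)\ \le\ \sup_\epsilon \Cdim_\epsilon\ \le\ C\,\sup_\epsilon \epsilon^2 n(\epsilon)
\]
with universal constants. The same holds with weights, which covers all regular nonparametric rates (Theorem~\ref{main} and Corollary~\ref{cor}). To our knowledge, no characterization up to constants was previously known for general classes.

(2) {\em Robustness costs only a constant factor.}
For every class, the optimal rate can be attained when the model is fused with an arbitrary unknown distribution, up to an additive term proportional to the weight of that distribution (Theorem~\ref{robust}). The estimator is a predictive MDL algorithm.

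(3) {\em Minimax rates satisfy a comparison principle.}
Two classes have the same rate if their densities are within constant factors of each other and their Hellinger metrics are equivalent (Theorem~\ref{compare}). The factors may depend on the unknown parameter.

Section 2 defines Cdim. Section 3 proves the characterization, and Section 4 derives the two consequences. Section 5 concludes. The proofs of three lemmas are in the Appendix.

\section{Conditional Descriptive Dimensionality}

\subsection{Sample Complexity and Parametric Complexity}

Let $(\cX,\mu)$ be a $\sigma$-finite measure space with $L^2(\mu)$ separable, and let $\cP$ be any nonempty class of probability densities on it. We write
\[
h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu\in[0,1],\qquad B(q,\delta)=\{f:\ h(f,q)\le\delta\},
\]
where $f$ ranges over all densities. We fix a countable set $\cQ$ of strictly positive densities that is $h$-dense in the set of all densities.

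A sample $X^m=(X_1,\dots,X_m)$ is i.i.d. For $T\subset[m]=\{1,\dots,m\}$, the corresponding subsequence is $X_T$. Estimators are measurable and may be randomized. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

\begin{definition}{\rm
For $0<\epsilon\le1$, the {\em sample complexity} $n(\epsilon)=n(\epsilon;\cP)$ is the least $n\ge0$ for which some estimator satisfies $\sup_{p\in\cP}\E_p h^2(p,\hat p(X^n))\le\epsilon^2$. It is infinite if there is no such $n$.}
\end{definition}

The {\em parametric complexity} is the outer integral $C_n(\cP)=\int\sup_{p\in\cP}\prod_{i\le n}p(x_i)\,d\mu^n$. The {\em local packing number} $N(\delta,r)$ is the supremum of the sizes of subsets of $\cP$ that lie in a ball of radius $\delta$ and whose points are pairwise more than $r$ apart.

When a center $q$ is fixed, we call $e_f=f\one\{f>4q\}$ the {\em exceptional part} of a density $f$. On $\{f>4q\}$ we have $f\le4(\sqrt f-\sqrt q)^2$. Hence every $f\in B(q,\delta)$ satisfies
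\begin{equation}\label{exc}
f\le4q+e_f,\qquad \int e_f\le8\delta^2,\qquad (f-q)^2\le9q(\sqrt f-\sqrt q)^2\ \hbox{ on }\{f\le4q\}.
\end{equation}

\subsection{Definition of Conditional Descriptive Dimensionality}

A {\em prior} is a finitely supported probability distribution $\pi$ on $\cP$. Its posterior given $x_T$ is the usual one,
\[
\pi(u\,|\,x_T)\ \propto\ \pi(u)\prod_{i\in T}u(x_i).
\]
It takes no account of how $T$ was chosen.

\begin{definition}\label{cdim}{\rm
The {\em conditional description length} of $p$ at precision $r$, given $x\in\cX^m$, is
\begin{equation}\label{length}
L_{\pi,r}(p;x)=\min_{T\subset[m]}\Big\{|T|-\log\pi\big(B(p,r)\,\big|\,x_T\big)\Big\}.
\end{equation}
For $0<\delta\le1$, the {\em conditional descriptive dimension} $\Cdim_\delta(\cP)$ is the least integer $k\ge0$ such that every prior supported in a ball of radius $\delta$ satisfies
\[
\Prob\big[L_{\pi,\delta/64}(p;X^m)\le k\big]\ge\frac12,\qquad m=\lfloor k/\delta^2\rfloor .
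\]
Here $p\sim\pi$, and $X^m$ is drawn from $p$. The dimension is infinite if there is no such $k$. We set $\Cdim(\cP)=\sup_\delta\Cdim_\delta(\cP)$.}
\end{definition}

Formula (\ref{length}) charges one unit for each quoted observation and adds the ideal codelength of the model given the quotations. It can only decrease when the sample is extended. The description uses at most $k$ of roughly $k/\delta^2$ observations. As with the VC dimension, a lower bound on $\Cdim_\delta$ is witnessed by a finite subclass.

We first compare Cdim with the classical quantities.

\begin{theorem}\label{classical}
The following hold.
\begin{enumerate}
\item $\Cdim_\delta(\cP)\le\lceil\log(2N(\delta,\delta/128))\rceil$.
\item If $n(\delta/128)^2\ge\log(6C_n(\cP))$, then $\Cdim_\delta(\cP)\le\lceil\log(4C_n(\cP))\rceil$.
\item If $p\le Kp'$ for all $p,p'\in\cP$, then $\Cdim_\delta(\cP)\ge\log N(\delta,\delta/64)/\log(eK)$.
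\end{enumerate}
\end{theorem}
\pf{Proof.}
1. The support of a prior in a $\delta$-ball splits into at most $N=N(\delta,\delta/128)$ cells of diameter at most $\delta/64$. The cells of mass below $1/(2N)$ have total mass at most $1/2$. Take $T=\emptyset$.

2. Suppose that $N$ members of $\cP$ are pairwise more than $r=\delta/128$ apart. Under one of them, another has at least as large a likelihood with probability at most $e^{-nr^2}$. Thus $C_n\ge N(1-Ne^{-nr^2})$. This is false for $N=\lfloor2C_n\rfloor+1\le3C_n$. Hence $N(\delta,r)\le2C_n$, and part 1 applies.

3. Take the uniform prior on $N$ points of a $\delta$-ball that are pairwise more than $\delta/64$ apart. Each posterior mass is at most $K^{|T|}/N$. Therefore $L_{\pi,\delta/64}\le k$ implies $\log N\le k\log(eK)$.
\eop

With bounded likelihood ratios, Cdim thus reduces to local box counting. In general it can be much smaller. For example, the point masses on the integers have $\Cdim\le1$.

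\begin{example}\label{ex}{\rm
On $\{0,1,\dots,N\}$ with $N\ge2$, let $p_\theta$ put mass $1/N$ at $\theta\in[N]$ and the rest at $0$. Let $p'_\theta$ be the average of $p_\theta$ and the uniform distribution on $[N]$. Both classes are equilateral, with Hellinger distances $N^{-1/2}$ and $(1-2^{-1/2})N^{-1/2}$. In both, an encoder who knows $\theta$ can identify it by selecting one of $O(N)$ observations.

For $\{p_\theta\}$, the dimension is zero when $\delta\ge64N^{-1/2}$. At smaller $\delta$, the choice $k=64^2$ gives $m\ge N$. The sample then contains $\theta$ with probability above $1/2$, and quoting it gives $L\le1$. Hence $\Cdim(\{p_\theta\})=O(1)$.

For $\{p'_\theta\}$, the likelihood ratios are at most $2$, so Theorem~\ref{classical} gives $\Cdim(\{p'_\theta\})=\Theta(\log N)$. The posterior in (\ref{length}) detects this difference, which neither the metric nor the compression size does.}
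\end{example}

\section{Rate of Convergence of Learning Arbitrary Model Classes}

This section proves that Cdim bounds the sample complexity from both sides.

\begin{theorem}\label{main}
For every class $\cP$ and all $\delta,\epsilon\in(0,1]$,
\begin{align}
\Cdim_\delta(\cP)&\le C\,\delta^2\,n(\delta/3200),\label{lower}\\
n(\epsilon)&\le C\sum_{j=0}^{J}(J-j+1)\,4^j\,\Cdim_{2^{-j}}(\cP),\qquad J=\lceil\log_2(6/\epsilon)\rceil.\label{upper}
\end{align}
\end{theorem}

The sum in (\ref{upper}) is dominated by its last terms whenever they grow geometrically. Call a nonincreasing function $\varphi:(0,1]\to(0,\infty)$ a {\em regular rate} if $a\le\varphi(\epsilon/2)/\varphi(\epsilon)\le b$ for all $\epsilon$, where $1<a\le b<\infty$. As $\epsilon\to0$, this includes all orders $\epsilon^{-\gamma}\log^\beta(1/\epsilon)$ with $\gamma>0$. Put
\[
M(\epsilon)=\sup_{\delta\ge\epsilon}\frac{\Cdim_\delta(\cP)}{\delta^2}.
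\]
All suprema over resolutions are restricted to $(0,1]$.

\begin{corollary}\label{cor}
The following hold for every class $\cP$.
\begin{enumerate}
\item For every $\epsilon\le1/12$,
\[
c\sup_{\delta\ge12\epsilon}\delta^2n(\delta)\ \le\ \sup_{\delta\ge\epsilon}\Cdim_\delta(\cP)\ \le\ C\sup_{\delta\ge\epsilon/3200}\delta^2n(\delta).
\]
In particular, $\Cdim(\cP)$ equals $\sup_\epsilon\epsilon^2n(\epsilon)$ up to universal constants.
\item For every regular rate $\varphi$, the numbers $\sup_\epsilon n(\epsilon)/\varphi(\epsilon)$ and $\sup_\epsilon M(\epsilon)/\varphi(\epsilon)$ are equal up to constants depending only on $a$ and $b$.
\item For every regular rate $\varphi$, we have $n(\epsilon)=\Theta(\varphi(\epsilon))$ as $\epsilon\to0$ if and only if $M(\epsilon)=\Theta(\varphi(\epsilon))$.
\end{enumerate}
\end{corollary}

Thus a class has minimax squared Hellinger risk $O(1/n)$ exactly when $\Cdim(\cP)$ is finite, and $\Cdim(\cP)$ then plays the role of the number of parameters. For other regular rates, Le Cam's equation holds for all classes once the entropy is replaced by Cdim.

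We prove Theorem~\ref{main} through four lemmas. The first extracts short descriptions from an arbitrary estimator. A {\em dictionary} assigns to each finite tuple $z$ of points of $\cX$ a finite, possibly empty, set $\Gamma(z)\subset\cQ$, in a measurable way. Its {\em count} on $x\in\cX^m$ is
\[
W(x)=\sum_{T\subset[m]}|\Gamma(x_T)|.
\]

\begin{lemma}\label{dict}
Suppose that an estimator based on $m$ observations has risk at most $\eta^2$ on $\cP$, where $\eta>0$. Let $q$ be a density, let $\delta>0$, and put $s=140(1+m\delta^2)$. There is a dictionary, empty on tuples longer than $\min\{s,m\}$, with the following properties.
\begin{enumerate}
\item $\E_fW(X^m)\le e^{4s}$ for every density $f\in B(q,\delta)$.
\item Under every $p\in\cP\cap B(q,\delta)$, with probability at least $3/4$, some $\Gamma(X_T)$ meets $B(p,25\eta)$.
\end{enumerate}
\end{lemma}
(The proof is in Appendix A.1.)

The essential point is the first property. A sample may have $\exp(\Theta(s\log(1/\delta)))$ subsequences of length at most $s$, but on average only $e^{O(s)}$ of them carry an entry.

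\begin{lemma}\label{post}
In the setting of Lemma~\ref{dict}, let $\pi$ be a prior on $\cP\cap B(q,\delta)$. If $m\delta^2\le1/32$, then its support has diameter at most $3\eta$. Otherwise,
\[
\Prob\big[L_{\pi,50\eta}(p;X^m)\le C_1m\delta^2\big]\ge0.7,\qquad C_1=28000.
\]
\end{lemma}
\pf{Proof.}
In the first case, for $p,p'$ in the support, the laws of $X^m$ are at total variation distance at most $\sqrt{2m}\,h(p,p')\le1/2$. The two risks then sum to at least $h^2(p,p')/4$, so $h^2(p,p')\le8\eta^2$.

In the second case, call a pair $(T,u)$ with $u\in\Gamma(X_T)$ {\em light} if $\pi(B(u,25\eta)\,|\,X_T)\le e^{-4s-3}$. Condition on $X_T$ separately for each fixed $T$, and sum over $T$. The probability that $p\in B(u,25\eta)$ for some light pair is at most $e^{-4s-3}\,\E W\le1/20$.

Hence, with probability at least $0.7$, we have $p\in B(u,25\eta)$ for a pair that is not light. Then $B(u,25\eta)\subset B(p,50\eta)$, and $L_{\pi,50\eta}\le5s+3\le C_1m\delta^2$.
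\eop

For the other direction, we turn short descriptions into lists of candidates. Let $k\ge1$. A {\em $(k,\delta)$-list rule} for a class $\cF$ gives, for each $q\in\cQ$, a possibly randomized map from at most $k/\delta^2$ observations to finite lists of densities. Under each $f\in\cF\cap B(q,\delta)$, the list must have expected length at most $e^k$, and it must meet $B(f,\delta/32)$ with probability at least $1/3$. We say that $\cF$ has a $(0,\delta)$-list rule if each $\cF\cap B(q,\delta)$ lies in a single ball of radius $\delta/32$.

\begin{lemma}\label{list}
If $\Cdim_\delta(\cP)=k<\infty$, then every finite $\cF\subset\cP$ has a $(72k,\delta)$-list rule.
\end{lemma}
(The proof is in Appendix A.2.)

The difficulty here is that the learner does not know which $T$ attains the minimum in (\ref{length}). Trying all of them would cost a factor $\log(1/\delta)$.

\begin{lemma}\label{stages}
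Suppose that $\cF_j$ has a $(k_j,2^{-j})$-list rule for $j=0,\dots,J$. There is an estimator using at most $C\sum_j(J-j+1)4^jk_j$ observations with the following property. If $0\le i\le J+1$ and $f\in\cF_j$ for all $j<i$, then
\[
\E_fh^2(f,\hat p)\le25\cdot4^{-i}+4^{-J}/2.
\]
\end{lemma}
(The estimator is a predictive MDL algorithm run at successively finer resolutions. See Appendix A.3.)

\medskip
\pf{Proof of Theorem~\ref{main}.}
For (\ref{lower}), apply Lemma~\ref{post} with $\eta=\delta/3200$ and $m=n(\eta)$, which we may assume finite. Note that $50\eta=\delta/64$. If $m\delta^2\le1/32$, the choice $T=\emptyset$ gives $\Cdim_\delta=0$. Otherwise $k=\lceil C_1m\delta^2\rceil$ satisfies Definition~\ref{cdim}, because $\lfloor k/\delta^2\rfloor\ge m$.

For (\ref{upper}), assume that the sum is finite. Apply Lemma~\ref{list}, and then Lemma~\ref{stages} with $i=J+1$. Every finite $\cF\subset\cP$ has an estimator with risk at most $7\cdot4^{-J}\le\epsilon^2/4$ on $\cF$. Its sample size $n$ can be chosen independently of $\cF$ and bounded by the right-hand side of (\ref{upper}).

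We pass to $\cP$ by compactness. Fix $q_0\in\cQ$, and consider the Hilbert space of maps $v:\cX^n\to L^2(\mu)$ that are square integrable under $q_0^{\otimes n}$. Let $V_p$ be the set of maps such that
\[
\|v(x)\|\le1\ \hbox{ almost everywhere},\qquad \tfrac12\E_p\|\sqrt p-v(X^n)\|^2\le\epsilon^2/4 .
\]
This set is bounded and convex, and it is closed by Fatou's lemma. It is therefore weakly compact.

Any finitely many of the $V_p$ intersect: take the square root of the estimator above and average it over its internal randomness. Hence some $v$ belongs to all of them. Put $\hat p=v^2/\|v\|^2$, with $\hat p=q_0$ when $v=0$. Then $\|\sqrt p-\sqrt{\hat p}\|\le2\|\sqrt p-v\|$, so the risk is at most $\epsilon^2$ on $\cP$.
\eop

\pf{Proof of Corollary~\ref{cor}.}
We have $\epsilon/12<2^{-J}\le\epsilon/6$. Part 1 follows from Theorem~\ref{main} and the convergence of $\sum_i(i+1)4^{-i}$. Since $n(\cdot)$ is nonincreasing, the theorem also gives
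\[
M(\epsilon)\le Cn(\epsilon/3200),\qquad n(\epsilon)\le C\sum_{i=0}^J(i+1)M(2^{i-J}).
\]
Part 2 follows from $\varphi(\epsilon/3200)\le b^{12}\varphi(\epsilon)$ and $\varphi(2^{i-J})\le a^{-i}b^4\varphi(\epsilon)$.

In part 3, the upper bounds transfer by part 2, and a lower bound on $M$ transfers to $n$ by the first inequality. Finally, suppose that $n=\Theta(\varphi)$. Then $M=O(\varphi)$, and for each $I$ the second inequality gives
\[
n(\epsilon)\le CI^2M(\epsilon/12)+O(\varphi(\epsilon))\sum_{i\ge I}(i+1)a^{-i}.
\]
For a large fixed $I$ and all small $\epsilon$, the last term is at most $n(\epsilon)/2$. Thus $M=\Omega(\varphi)$.
\eop

\section{Rates of Convergence under Model Fusion and Reweighting}

We now use Cdim to transfer rates from one problem to another. Both results rely on the following observation, which we call {\em thinning}.

Suppose that $f\ge p/K$ for an integer $K\ge1$. Each observation from $f$ can be generated by tossing a coin and, with probability $1/K$, drawing from $p$. By Markov's inequality for the waiting time, $4Km$ observations include $m$ such draws with probability at least $3/4$. Given the coins, these draws are i.i.d.\ from $p$.

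We first let the data come from a density outside the class.

\begin{theorem}\label{robust}
For every class $\cP$ and every $\epsilon\in(0,1]$, let $d=1+\sup_{\delta\ge c\epsilon}\Cdim_\delta(\cP)$. If $d<\infty$, there is an estimator using at most $Cd/\epsilon^2$ observations such that
\[
\E_fh^2(f,\hat p)\le\epsilon^2+C\,h^2(f,p)
\]
for every density $f$ and every $p\in\cP$ with $f\ge p/2$.
\end{theorem}

Theorem~\ref{robust} covers Huber contamination, that is, the fusion $f=(1-\alpha)p+\alpha g$ with an arbitrary density $g$ and an unknown $\alpha\le1/2$. In that case $h^2(f,p)\le\alpha$. Suppose that some estimator has risk at most $d/n$ on $\cP$ for every $n$, where $d\ge1$. By Corollary~\ref{cor}, another estimator then has risk at most $C(d/n+\alpha)$ under contamination.

Some condition such as $f\ge p/2$ is needed. Take a countable class $\{g_\theta\}$ that cannot be learned to some fixed accuracy, and mix each $g_\theta$ with a small atom, on a new point, that reveals $\theta$. The resulting class has finite Cdim and approximates every $g_\theta$ closely.

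\medskip
\pf{Proof of Theorem~\ref{robust}.}
Take $J$ as in (\ref{upper}) and put $\delta_j=2^{-j}$. Let $\cF_j$ be the set of $f$ such that $f\ge p/2$ and $h(f,p)\le\delta_j/64$ for some $p\in\cP$.

Given $q\in\cQ$, apply Lemma~\ref{dict} with radius $2\delta_j$, with $\eta=\delta_j/1600$, and with $m=n(\eta)$. List all entries of the dictionary on $8m$ observations. Let $f\in\cF_j\cap B(q,\delta_j)$. The corresponding $p$ lies in $B(q,2\delta_j)$. By thinning, the list meets $B(p,\delta_j/64)\subset B(f,\delta_j/32)$ with probability at least $9/16$. Since $\binom{8m}{t}\le(8e)^t\binom mt$ for $t\le m$, its expected length is at most $(8e)^se^{4s}$.

This is a $(k_j,\delta_j)$-list rule with $k_j\le C(1+\delta_j^2m)$. By (\ref{upper}), $k_j\le Cd$ if $c$ is small enough. Apply Lemma~\ref{stages}, taking $i$ to be the first index with $\delta_i<64h(f,p)$, or $i=J+1$ if no $i\le J$ has this property.
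\eop

Next we compare two classes with a common index set.

\begin{theorem}\label{compare}
Let $\cP=\{p_\theta\}$ and $\cP'=\{p'_\theta\}$. Suppose that, for an integer $K\ge1$ and all $\theta,\vartheta$,
\[
K^{-1}p_\theta\le p'_\theta\le Kp_\theta,\qquad
K^{-1}h(p_\theta,p_\vartheta)\le h(p'_\theta,p'_\vartheta)\le Kh(p_\theta,p_\vartheta).
\]
Then $\Cdim(\cP)$ and $\Cdim(\cP')$ are equal up to factors depending only on $K$. For every regular rate $\varphi$, the numbers $\sup_\epsilon n(\epsilon;\cP)/\varphi(\epsilon)$ and $\sup_\epsilon n(\epsilon;\cP')/\varphi(\epsilon)$ are equal up to factors depending only on $K,a,b$.
\end{theorem}

When all densities are comparable to one fixed density, this is the classical fact that the metric determines the rate. Here different members of a class may be mutually singular. The weight $p'_\theta/p_\theta$ depends on $\theta$, so a learner cannot convert one sample into the other by rejection sampling. Example~\ref{ex} shows that a one-sided bound on the weight is not enough.

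\medskip
\pf{Proof of Theorem~\ref{compare}.}
Let $\pi$ be a prior on the index set under which $p'_\theta$ lies in a $\delta$-ball. Then $p_\theta$ lies in a ball of radius $2K\delta$. Apply Lemma~\ref{post} to $\cP$ with this radius, with $\eta=\delta/(3200K)$, and with $m=n(\eta;\cP)$, which we may assume finite. Note that $h(p_\theta,p_\vartheta)\le50\eta$ implies $h(p'_\theta,p'_\vartheta)\le\delta/64$.

In the first case of that lemma, $\Cdim_\delta(\cP')=0$. In the second case, the posterior mass of any set given $x_T$ is, under $\cP'$, at least $K^{-2|T|}$ times its value under $\cP$. Now draw $4Km$ observations from $p'_\theta$. By thinning, with probability at least $0.7\cdot0.75>1/2$, the description length of $p'_\theta$ at precision $\delta/64$ is at most $(1+2\log K)C_1m(2K\delta)^2$. Therefore
\[
\Cdim_\delta(\cP')\le CK^2\log(2K)\,\delta^2\,n\big(\delta/(3200K);\cP\big).
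\]
Combine this with Corollary~\ref{cor}, and then exchange the two classes.
\eop

\section{Conclusion}

A description length determines the minimax Hellinger rate of every class of densities, provided that the description may quote observations and that quotations are valued by the posterior. The equivalence is sharp up to constants, and it yields robustness and comparison theorems with no logarithmic loss.

The result has limits. At a single accuracy $\epsilon$, with no regularity of the rate, Theorem~\ref{main} leaves a factor of order $\log^2(1/\epsilon)$ besides the constant rescaling of $\epsilon$. At resolutions close to one, the whole sample may be quoted, so the theorem is informative mainly at fine resolutions. The constants are large, and the estimators are not computationally efficient.

Cdim characterizes learnability in total variation, since the two distances are polynomially related, but we do not obtain sharp rates for that loss. We also leave open a characterization of change detection, the second problem studied in~\cite{yamanishi}.

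\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{dict}}

Put $\kappa=1+m\delta^2$ and $\lambda=\kappa/\eta^2$, so that $s=140\kappa$. The Gaussian kernel on a Hilbert space is positive semidefinite~\cite{schoenberg}. Hence there is a continuous map $\Phi$ from the densities to the unit sphere of a separable Hilbert space $\cH$ such that
\[
\langle\Phi(u),\Phi(v)\rangle=e^{-\lambda h^2(u,v)}.
\]
Permute the input of the estimator $\hat p$ at random, which does not change its risk. Let $G(x)$ be the average of $\Phi(\hat p(x))$ over the internal randomness. Then $G$ is symmetric and $\|G\|\le1$.

For $S\subset[m]$, let $A_S(x_S)$ be the mean of $G$ when the coordinates outside $S$ are drawn independently from $q$. The Hoeffding components are
\[
G_T(x_T)=\sum_{S\subset T}(-1)^{|T\setminus S|}A_S(x_S).
\]
At every point, $A_S=\sum_{T\subset S}G_T$ and $\|G_T\|\le2^{|T|}$. By symmetry, $G_T(x_T)=g(x_T)$ for a single function $g$ on tuples of length at most $m$.

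\medskip\noindent{\em Step 1: the components have small total norm.}
We claim that, for every $f\in B(q,\delta)$,
\begin{equation}\label{parseval}
\sum_{T\subset[m]}4^{-|T|}\,\E_f\|g(X_T)\|^2\le e^{8m\delta^2}.
\end{equation}
Let $\alpha=\int e_f$ and $\nu=(1+\alpha/2)q+e_f/2$, which has total mass $1+\alpha$. For a bounded function $y$ with values in a Hilbert space, put $\bar y=\int yq$. By (\ref{exc}) and $\|\bar y\|^2\le\int\|y\|^2q$,
\begin{align*}
\|\bar y\|^2+\frac14\int\|y-\bar y\|^2f
&\le\|\bar y\|^2+\int\|y-\bar y\|^2q+\frac12\int\big(\|y\|^2+\|\bar y\|^2\big)e_f\\
&\le\int\|y\|^2\nu.
\end{align*}
Thus $y\mapsto(\bar y,(y-\bar y)/2)$ is a contraction from $L^2(\nu)$ to ${\mathbb R}\oplus L^2(f)$. Its $m$th tensor power, tensored with the identity on $\cH$, is also a contraction. That operator maps $G$ to $(2^{-|T|}G_T)_T$. The left-hand side of (\ref{parseval}) is therefore at most $(1+\alpha)^m\le e^{8m\delta^2}$.

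\medskip\noindent{\em Step 2: a short component correlates with the truth.}
Let $p\in\cP\cap B(q,\delta)$. Put $E=\{p>4q\}$, $\alpha=\int_Ep$ and $S=\{i:X_i\in E\}$. If $\alpha<1$, then given $(S,X_S)$ the remaining observations are i.i.d.\ from $p_0=p\one_{E^c}/(1-\alpha)$.

Let $D(\cdot\|\cdot)$ denote Kullback--Leibler divergence. Using $\log t\le t-1$, (\ref{exc}) and $\int_{E^c}(p-q)\le0$, we obtain
\[
(1-\alpha)D(p_0\|q)\le\int_{E^c}\frac{(p-q)^2}{q}+\int_{E^c}(p-q)+\alpha\le26\delta^2,
\]
where $0/0=0$. Let $V=-\log\langle\Phi(p),A_S(X_S)\rangle\ge0$. Changing measure from $q$ to $p_0$ and applying Jensen's inequality gives
\[
V\le\lambda\,\E[h^2(p,\hat p)\,|\,S,X_S]+(m-|S|)D(p_0\|q).
\]
If $\alpha=1$, the same holds without the last term. In either case,
\[
\E(V+|S|)\le\kappa+26m\delta^2+8m\delta^2\le35\kappa .
\]
By Markov's inequality, $V+|S|\le s$ with probability at least $3/4$. On this event, the identity $A_S=\sum_{T\subset S}G_T$ gives a set $T$ with
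\begin{equation}\label{corr}
|T|\le s,\qquad \langle\Phi(p),g(X_T)\rangle\ge2^{-|S|}e^{-V}\ge e^{-s}.
\end{equation}

\medskip\noindent{\em Step 3: construction of the dictionary.}
Let $\beta=e^{-s}/2$, and let $z$ have length at most $\min\{s,m\}$. Go through $\cQ$ in a fixed order. Add $u$ to $\Gamma(z)$ if $\langle\Phi(u),g(z)\rangle>\beta$ and $\langle\Phi(u),\Phi(u')\rangle\le e^{-4s}$ for every $u'$ already added. This construction is measurable.

If $N$ elements have been added, the Cauchy--Schwarz inequality applied to the sum of their images gives
\[
N^2\beta^2\le\|g(z)\|^2\big(N+N^2e^{-4s}\big)\le N\|g(z)\|^2+N^2\beta^2/2 .
\]
Here we used $\|g(z)\|^2\le4^s$ and $s\ge140$. Therefore $|\Gamma(z)|\le8e^{2s}\|g(z)\|^2$. By (\ref{parseval}),
\[
\E_fW\le8e^{2s}4^se^{8\kappa}\le e^{4s}.
\]

Finally, suppose that (\ref{corr}) holds. By continuity, some $u\in\cQ$ has $h(p,u)\le\eta$ and $\langle\Phi(u),g(X_T)\rangle>\beta$. Either $u\in\Gamma(X_T)$, or some $u'\in\Gamma(X_T)$ satisfies $h^2(u,u')<4s/\lambda=560\eta^2$. In both cases $\Gamma(X_T)$ meets $B(p,25\eta)$.
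\eop

\subsection{Proof of Lemma~\ref{list}}

Fix $q\in\cQ$ and a prior $\pi$ supported in $B(q,\delta)$. Draw $p\sim\pi$, and draw $X^m$ from $p$. For $T\subset[m]$ and a set $A$ of densities, define
\[
F_A(T)=\sum_{u\in A}\pi(u)\prod_{i\in T}\frac{u(X_i)}{q(X_i)},\qquad
F^e_A(T)=\sum_{u\in A}\pi(u)\prod_{i\in T}\frac{e_u(X_i)}{q(X_i)}.
\]
We omit $A$ when it is the set of all densities. Almost surely $F(T)>0$ and $\pi(A\,|\,X_T)=F_A(T)/F(T)$.

We first show that no small set of observations makes $F$ very small, even if the set is chosen after seeing the sample.

\begin{lemma}\label{nokill}
For all $k\ge0$ and $\tau>0$,
\[
\Prob\big[F(R)\le\tau\hbox{ for some }R\subset[m]\hbox{ with }|R|\le k\big]\le2^ke^{14m\delta^2}\sqrt\tau .
\]
\end{lemma}
\pf{Proof.}
Let $\ell_p$ be the ratio $p/q$ truncated to the interval $[1/4,4]$. Then
\begin{equation}\label{clip}
p/\ell_p\le4p,\qquad p/\ell_p\le q+e_p.
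\end{equation}
Checking the regions $p<q/4$, $q/4\le p\le4q$ and $p>4q$ separately gives
\[
(p-q)(\ell_p-1)\le9(\sqrt p-\sqrt q)^2,\qquad q\ell_p-p\le(\sqrt p-\sqrt q)^2.
\]
Adding these and integrating yields $\int p\ell_p\le1+20\delta^2$. Hence $Y=\prod_{i\le m}\ell_p(X_i)$ satisfies $\E Y\le e^{20m\delta^2}$.

Call $R$ {\em low} if $|R|\le k$ and $F(R)\le\tau$. This property depends only on $X_R$. Fix an order on the subsets of $[m]$. For disjoint $R$ and $U$, let $H_{R,U}$ be the event that $R$ is the first low set among the subsets of $[m]\setminus U$. These events have three properties:
\begin{itemize}
\item $H_{R,\emptyset}\subset H_{R,U}$;
\item $H_{R,U}$ does not depend on $X_U$;
\item for fixed $U$, they are disjoint for different $R$.
\end{itemize}

Let $H=\bigcup_RH_{R,\emptyset}$ be the event in the lemma. On $H_{R,\emptyset}$, use the first bound of (\ref{clip}) for $i\in R$ and the second for $i\notin R$, and expand the product. This gives
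\begin{align*}
\E[\one_H/Y]
&\le4^k\sum_{R\cap U=\emptyset}\ \sum_p\pi(p)\int_{H_{R,U}}\prod_{i\in R}p(x_i)\prod_{i\in U}e_p(x_i)\prod_{i\notin R\cup U}q(x_i)\,d\mu^m\\
&\le4^k\sum_U(8\delta^2)^{|U|}\sum_{R\subset[m]\setminus U}\E_q\big[\one_{H_{R,U}}F(R)\big]
\ \le\ 4^ke^{8m\delta^2}\tau .
\end{align*}
The Cauchy--Schwarz inequality $\Prob[H]^2\le\E Y\cdot\E[\one_H/Y]$ finishes the proof.
\eop

We now prove Lemma~\ref{list}. If $k=0$, uniform priors on two points show that $\cP\cap B(q,\delta)$ has diameter at most $\delta/64$, which is enough. Let $k\ge1$, and put $m=\lfloor k/\delta^2\rfloor$ and $r=\delta/64$. We may assume that $\cF\cap B(q,\delta)$ is nonempty. We first construct a list for a given prior $\pi$ on this set.

For $|U|\le k$, define a measure $\omega_U(A)=F_A^e(U)/F(U)$, and let $\Omega=\sum_{|U|\le k}\omega_U$. These measures are functions of the sample. Write $|\cdot|$ for total mass. By (\ref{exc}), $\E|\omega_U|\le(8\delta^2)^{|U|}$, so
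\begin{equation}\label{mass}
\E|\Omega|\le(1+8\delta^2)^m\le e^{8k}.
\end{equation}
Call $U$ {\em heavy} if $|U|\le k$ and $|\omega_U|\ge5^{-k}$. This property depends only on $X_U$. By (\ref{mass}), the expected number of heavy sets is at most $e^{10k}$.

Given $X_U$, the other observations follow the mixture with prior $\pi(\cdot\,|\,X_U)$. Apply Lemma~\ref{nokill} to this prior with $\tau=e^{-56k}$. Its bound is at most $e^{-13k}$. Summing over $U$, we find that with probability at least $1-e^{-3k}$,
\begin{equation}\label{mono}
F(U\cup R)>\tau F(U)\quad\hbox{for all heavy }U\hbox{ and all }R\subset[m]\setminus U\hbox{ with }|R|\le k.
\end{equation}
Also, $|\Omega|\le e^{11k}$ with probability at least $1-e^{-3k}$. By Definition~\ref{cdim}, with probability at least $1/2$ there is a set $T$ such that
\begin{equation}\label{valid}
|T|\le k,\qquad F_A(T)\ge e^{-k}F(T),\qquad\hbox{where }A=B(p,r).
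\end{equation}
All three events occur with probability at least $1/2-2e^{-3}>2/5$. Assume that they do.

Expanding $u\le4q+e_u$ gives, for every set $A'$ of densities and every $S\subset T$,
\begin{equation}\label{expand}
F_{A'}(S)\le5^k\max_{U\subset S}F^e_{A'}(U).
\end{equation}
Let $U^*$ maximize $F^e$ over the subsets of $T$. By (\ref{expand}), $F(U)\le5^kF^e(U^*)$ for every $U\subset T$. In particular, $U^*$ is heavy. Then (\ref{mono}) gives
\[
F(T)>\tau F(U^*)\ge\tau F^e(U^*)\ge\tau5^{-k}F(U)\qquad\hbox{for all }U\subset T.
\]
By (\ref{valid}) and (\ref{expand}), some $U\subset T$ has $F_A^e(U)\ge5^{-k}e^{-k}F(T)$. For this $U$,
\[
\Omega(B(p,r))\ge\omega_U(A)\ge25^{-k}e^{-k}\tau\ge e^{-61k}.
\]

Now consider the set $\{u\in\cF:\Omega(B(u,r))\ge e^{-61k}\}$. List a maximal subset of it whose points are pairwise more than $2r$ apart. Return the empty list if $|\Omega|>e^{11k}$. The $r$-balls around the listed points are disjoint, so the list always has length at most $e^{72k}$. With probability at least $2/5$, it meets $B(p,2r)=B(p,\delta/32)$.

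It remains to remove the prior. Consider all randomized rules based on $m$ observations whose lists have length at most $e^{72k}$. Their vectors of success probabilities, indexed by the finite set $\cF\cap B(q,\delta)$, form a convex set. Suppose that none of these vectors has all coordinates at least $1/3$. A separating hyperplane then gives a prior under which every rule succeeds with probability at most $1/3$. This contradicts the construction above.
\eop

\subsection{Proof of Lemma~\ref{stages}}

We first give the predictive code that is used on a finite list $u_1,\dots,u_M$. Start from $w_1(l)=1/M$. For $t=1,\dots,N$, predict with $v_t=\sum_lw_t(l)u_l$, and apply the Soft-Bayes update~\cite{orseau}
\[
w_{t+1}(l)=w_t(l)\,\frac{u_l(X_t)+v_t(X_t)}{2v_t(X_t)}.
\]
Leave the weights unchanged if $v_t(X_t)=0$. The weights stay positive and sum to one. Let $\bar v=N^{-1}\sum_tv_t$. We claim that, for every density $f$ and every $l$,
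\begin{equation}\label{select}
\E_f\exp\big(Nh^2(f,\bar v)/4\big)\le M\exp\big(10.5\,Nh^2(f,u_l)\big).
\end{equation}

For densities $u$ and $v$, put $\psi=(v-u)/(v+u)$ with $0/0=0$, and put $\Delta=\int(v+u)\psi^2$. Then $\int u\psi=-\Delta/2$, and
\[
\Delta\ge2h^2(u,v)\ge h^2(f,v)-2h^2(f,u).
\]
Write $f-u=(\sqrt f-\sqrt u)^2+2\sqrt u(\sqrt f-\sqrt u)$. The Cauchy--Schwarz inequality gives
\[
\int(f-u)\psi\le2h^2(f,u)+2\sqrt{2\Delta}\,h(f,u)\le10h^2(f,u)+\Delta/4.
\]
Therefore $\int f\psi\le-h^2(f,v)/4+10.5\,h^2(f,u)$.

Let $\psi_t$ correspond to $u=u_l$ and $v=v_t$. Successive conditioning shows that
\[
\E_f\prod_{t=1}^N\big(1+\psi_t(X_t)\big)e^{h^2(f,v_t)/4}\le e^{10.5Nh^2(f,u_l)}.
\]
We have $\prod_t(1+\psi_t(X_t))=w_1(l)/w_{N+1}(l)\ge1/M$. Since $h^2(f,\cdot)$ is convex, (\ref{select}) follows.

\medskip
We now define the estimator. Let $\delta_j=2^{-j}$ and $r_j=2(J-j)+4$, and choose any $q_0\in\cQ$. For $j=0,\dots,J$, do the following with fresh observations.
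\begin{enumerate}
\item If $k_j\ge1$, run the list rule with center $q_j$ independently $4r_j$ times and pool the lists. Compute $\bar v$ from the pooled list with $N_j=\lceil60(k_j+4r_j)/\delta_j^2\rceil$ further observations. Put $\bar v=q_j$ if the list is empty.
\item If $k_j=0$, let $\bar v$ be the center of a ball of radius $\delta_j/32$ that contains $\cF_j\cap B(q_j,\delta_j)$.
\item Let $q'$ be the first element of $\cQ$ within $\delta_j/6$ of $\bar v$. Put $q_{j+1}=q'$ if $h(q',q_j)\le2\delta_j$, and put $q_{j+1}=q_j$ otherwise.
\end{enumerate}
Output $\hat p=q_{J+1}$. Stage $j$ uses at most $Cr_jk_j4^j$ observations, as required.

Suppose that $f\in\cF_j$ and $h(f,q_j)\le\delta_j$. If $k_j\ge1$, the pooled list misses $B(f,\delta_j/32)$ with probability at most $(2/3)^{4r_j}\le4^{-r_j}$. Its expected length is at most $4r_je^{k_j}$. Since $1/36-10.5/32^2>1/60$, Markov's inequality and (\ref{select}) give
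\[
\Prob\big[h(f,\bar v)>\delta_j/3\big]\le4^{-r_j}+4r_je^{k_j}e^{-N_j\delta_j^2/60}\le2\cdot4^{-r_j}.
\]
If $k_j=0$, this probability is zero. Outside this event, $h(f,q')\le\delta_j/2$. Then $q'$ is accepted, and $h(f,q_{j+1})\le\delta_{j+1}$.

The inequality $h(f,q_0)\le\delta_0$ always holds. Also, $h(f,q_j)\le\delta_j$ implies $h(f,\hat p)\le5\delta_j$ whatever happens later, because stage $l$ moves the center by at most $2\delta_l$. Splitting according to the first stage $j<i$ that fails, we conclude that
\[
\E_fh^2(f,\hat p)\le25\cdot4^{-i}+\sum_{j=0}^J50\cdot4^{-j-r_j}\le25\cdot4^{-i}+4^{-J}/2 .
\]
\eop

\end{document}
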